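# Subset-Selection Based $\ell_p$ Low-Rank Approximation Beyond the Volume Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $k$ columns of a real matrix can compete with its best rank-$k$ approximation in entry-wise $\ell_p$ loss. For $1\le p<2$ the best known ratio is $(k+1)^{1/p}$, due to Dan, Wang, Zhang, Zhou and Ravikumar, who left its tightness open. We show that it is not tight, even up to a constant factor: for every fixed $p\in[1,2)$ the ratio is $O(k^{1/p}/(\log\log k)^{1/6})$. We also prove a lower bound of $\Omega(k^{1/p-1/4})$, which for $p=1$ raises the known exponent from $1/2$ to $3/4$. Our main tool is sampling a basis with probability proportional to a high power of its determinant.

We then allow $t$ additional columns. For $1\le p\le2$ and $\sqrt k\le t\le k$, we determine the optimal ratio to be $\Theta(k^{1/p}/\sqrt t)$.

## 1 Introduction

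Low-rank approximation is a basic way to compress and denoise data. Given a real matrix $A$ with $m$ columns, the benchmark is
$$\mathsf{OPT}=\min_{\operatorname{rank}X\le k}\|A-X\|_p,$$
where $\|\cdot\|_p$ is the entry-wise norm. Exponents $p<2$ make the loss less sensitive to outliers. They also make the problem harder: for $p=1$ it is NP-hard already at $k=1$ [9].

Column subset selection (CSS) tries each set $S$ of $k$ columns and returns the one minimizing $\mathsf{Err}(A_S)=\min_Y\|A-A_SY\|_p$. Let $\alpha_p(k,r)$ be the least $\alpha$ such that every $A$ has a set $S$ of at most $r$ columns with $\mathsf{Err}(A_S)\le\alpha\cdot\mathsf{OPT}$. The approximation ratio of CSS is $\alpha_p(k)=\alpha_p(k,k)$.

For $p=2$, Deshpande et al. [3] proved $\alpha_2(k)=\sqrt{k+1}$, and Guruswami and Sinop [4] proved
$$\alpha_2(k,k+t)\le\sqrt{(k+t+1)/(t+1)}.\tag{1}$$
For general $p$, Chierichetti et al. [2] obtained $\alpha_p(k)\le k+1$. Dan et al. [1] improved this to $(k+1)^{\max(1/p,\,1-1/p)}$, and gave the lower bound $(k+1)^{1-1/p}$ for infinitely many $k$. This settles $p\ge2$.

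Later progress for $p<2$ has come from selecting more columns. Mahankali and Woodruff [6] reach the ratio $\widetilde O(k^{1/p-1/2})$ with $\widetilde O(k\log m)$ columns, and Woodruff and Yasuda [7] give refinements. Extending Song, Woodruff and Zhong [5], the paper [6] also proves a lower bound of $k^{1/p-1/2-o(1)}$ for $k\operatorname{polylog}k$ columns. For exactly $k$ columns and $1\le p<2$, the best bounds we know of are therefore
$$k^{\max(1-1/p,\;1/p-1/2)-o(1)}\le\alpha_p(k)\le(k+1)^{1/p}.$$
We improve the upper bound for every $p<2$ and the lower bound for every $p<8/5$.

### 1.1 Our Results

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $L(x)=\log\log(x+16)$. Our main theorem shows that $\alpha_p(k)=o(k^{1/p})$ for each fixed $p<2$.

**Theorem 1 (Upper bound).** *For $1\le p<2$ and all $k\ge 1$,*
$$\alpha_p(k)\le\frac{C\,k^{1/p}}{L(k^{2/p-1})^{1/6}}.$$
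*For $p=1$, the exponent $1/6$ can be replaced by $1/3$.*

By [3], no such gain is possible at $p=2$. The next result limits the gain for $p<2$.

**Theorem 2 (Lower bound).** *For $1\le p\le2$ and $0\le t\le k$,*
$$\alpha_p(k,k+t)\ge \frac{c\,k^{1/p}}{\sqrt{t+\sqrt k}}.$$
*In particular, $\alpha_p(k)\ge c\,k^{1/p-1/4}$.*

The gain in Theorem 1 appears only for very large $k$, so we also give bounds with explicit constants.

**Theorem 3 (Explicit and bi-criteria bounds).** *Let $1\le p\le2$.*

*(a) For $k\ge2$, $\ \alpha_p(k)\le(1+8k/\pi^2)^{2/p-1}(k+1)^{1-1/p}$.*

*(b) For $t\ge0$, $\ \alpha_p(k,k+t)\le(k+t+1)^{1/p}/\sqrt{t+1}$.*

Part (a) is strictly below $(k+1)^{1/p}$ for all $k\ge2$ and $p<2$. Part (b) contains both the bound of [1] for $p\le 2$ and (1). Together with Theorem 2 it gives
$$\alpha_p(k,k+t)=\Theta\big(k^{1/p}/\sqrt t\big)\qquad\text{for }\sqrt k\le t\le k.$$

These results concern the best subset, and we make no claim about finding it in polynomial time. The exact order of $\alpha_p(k)$ for $p<2$ remains open.

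### 1.2 Our Techniques

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Subscripts on matrices select columns unless stated otherwise.

Let $A=UV+\Delta$ with $\|\Delta\|_p=\mathsf{OPT}$. We may assume that $m>k$ and, after enlarging its row space, that $V\in\mathbb R^{k\times m}$ has rank $k$. Choose numbers $w_u>\|\Delta_u\|_p$ for $u\in[m]$, and set
$$\mu(u)=w_u^p/\|w\|_p^p,\qquad v_u=V_u/w_u,\qquad f_d(u)=\Delta_{du}/w_u.$$
Then $\mu$ is a probability measure and
$$\sum_d|f_d(u)|^p\le1\quad\text{for every }u.\tag{2}$$
A *linear function* is a function $u\mapsto\langle\theta,v_u\rangle$. A *representation on $S$* is an array $B$ with $v_u=\sum_{x\in S}B(x,u)v_x$ for all $u$. It acts on functions by $(Bf)(u)=\sum_{x\in S}f(x)B(x,u)$. If $J$ indexes a basis, it has a unique representation $B$, and $Bf$ is the linear function that agrees with $f$ on $J$.

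**Analysis in Previous Work.** The proof in [2] takes a basis of maximum volume, so that $|B(x,u)|\le1$. The proof in [1] averages over bases with weights $|\det|^p$, which bounds the average of $|B(x,u)|^p$ by $1$. To gain more than a constant, we need a basis whose typical coefficient is $o(1)$.

**High Powers of the Determinant.** We use the weights $|\det|^q$ with $q\approx\log\log k$. Each coefficient function $B(x,\cdot)$ then has $q$-th moment at most $1$ on average, a fact also used for Coulomb gases [10]. We show that its first moment is much smaller, as it would be for a Gaussian variable.

To do so, we condition on most of the basis until the remaining elements are nearly independent, in the spirit of correlation rounding [11]. Near-independence forces the linear functions with bounded $q$-th moment to have small metric entropy. Such a function cannot vanish on a nearly independent sample unless it is small.

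**Decorrelating the Noise.** Small coefficients suffice for $p=1$. For $p>1$, we must also keep the noise in different columns from adding coherently. When $p<2$, a rescaling of the rows makes the spectral norm of the noise polynomially small. We preserve this spread while choosing most of the basis, using the barrier method of [12, 13] and a pivot update as in [14]. The rest of the basis is then chosen to have small coefficients.

**Lower Bounds.** As in [5, 6], we place a Gaussian matrix above an identity matrix. The new step is to test about $\sqrt k$ unselected columns at once. This gives a failure probability small enough for a union bound over all subsets.

## 2 Analysis of Approximation Ratio

We prove Theorem 1 from three lemmas. The first is the usual reduction to the noise, as in [1, 2]. The second is the main technical statement. The third extends it to correlated noise.

**Lemma 1.** *For every representation $B$ on $S$,*
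$$\mathsf{Err}(A_S)\le\|w\|_p\cdot\mathcal R(B),\qquad\text{where}\quad \mathcal R(B)^p=\sum_d\|f_d-Bf_d\|_{L_p(\mu)}^p.$$

Since $\|w\|_p$ can be taken arbitrarily close to $\mathsf{OPT}$, it is enough to bound $\mathcal R(B)$.

**Lemma 2.** *Let $\mu$ be a probability measure on a finite family of vectors $v_u$, with support spanning $\mathbb R^k$. Some basis $J$ in the support satisfies*
$$\int\sum_{x\in J}\big(|B(x,u)|+B(x,u)^2\big)\,d\mu(u)\le\frac{Ck}{L(k)^{1/3}}.$$

Taking $\mu$ uniform, every $k\times m$ matrix $W$ of rank $k$ has a basis $J$ with
$$\|W_J^{-1}W\|_F^2\le Ckm/L(k)^{1/3}.\tag{3}$$
For $m\ge2k$ and large $k$, this improves on $k(m-k+1)$, which Kozyrev and Osinsky [8] record as the best known bound.

**Lemma 3.** *Let $W\in\mathbb R^{k\times M}$ have rank $k$, and let $1\le a\le k$. Let $G$ have $M$ columns, with $\|G\|_F\le1$ and $\|G\|^2\le1/a$. Then some basis $J$ satisfies*
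$$\|G_JW_J^{-1}W\|_F^2\le Ck/L(a)^{1/3}.$$

We use the following stable-rank version of the sparsification theorem of [12].

**Fact 4 (Cohen, Nelson and Woodruff [15]).** *If $\|Z\|\le1$ and $\|Z\|_F^2\le n$, where $n\ge1$, then there is a diagonal matrix $D$ with at most $Cn$ nonzero entries such that $\|ZD^2Z^T-ZZ^T\|\le1/2$.*

**Proof of Theorem 1.** For $p=1$, (2) gives $\mathcal R(B)\le1+\int\sum_x|B(x,u)|\,d\mu(u)$, and Lemma 2 finishes the proof.

For general $p$, we first reduce to $O(k)$ candidate columns. Apply Fact 4 to an $L_2(\mu)$-orthonormal basis of the span of the linear functions and the constant $1$. This gives weights $\sigma_u\ge0$, supported on $O(k)$ points, with
$$\tfrac12\|g\|_{L_2(\mu)}^2\le\sum_u\sigma_ug(u)^2\le\tfrac32\|g\|_{L_2(\mu)}^2$$
on that span. In particular $\frac12\le\sum_u\sigma_u\le\frac32$. List each $u$ exactly $\lceil2k\sigma_u\rceil$ times. The resulting list $u_1,\dots,u_M$ has $k\le M\le Ck$, and
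$$k\|g\|_{L_2(\mu)}^2\le\sum_{i=1}^Mg(u_i)^2\quad\text{for all linear }g.\tag{4}$$
Hence $W=(v_{u_1},\dots,v_{u_M})$ has rank $k$.

Let $F_d=(f_d(u_i))_{i\le M}$ and $\rho_d=\|F_d\|_p$. By (2), $\sum_d\rho_d^p\le M$. If $\rho_d=0$, then $Bf_d=0$ for every basis from the list, and we omit that $d$ from the sums involving $\rho_d$. Let $G$ have rows $M^{-1/2}\rho_d^{p/2-1}F_d$. Since $|F_d|\le\rho_d$, we have $\|G\|_F\le1$.

For a unit vector $y$, the Cauchy–Schwarz and Hölder inequalities give
$$\langle F_d,y\rangle^2\le\Big(\sum_i|F_{di}|^{2-p}\Big)\Big(\sum_i|F_{di}|^py_i^2\Big)\le M^{2-2/p}\rho_d^{2-p}\sum_i|F_{di}|^py_i^2.$$
Multiplying by $\rho_d^{p-2}/M$, summing over $d$ and using (2), we get $\|G\|^2\le M^{1-2/p}\le k^{1-2/p}$.

Take the basis $J$ from Lemma 3 with $a=k^{2/p-1}$. By Hölder's inequality and (4),
$$
\begin{aligned}
\sum_d\|Bf_d\|_{L_p(\mu)}^p
&\le\Big(\sum_d\rho_d^p\Big)^{1-p/2}\Big(\sum_d\rho_d^{p-2}\|Bf_d\|_{L_2(\mu)}^2\Big)^{p/2}\\
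&\le M^{1-p/2}\Big(\frac Mk\|G_JW_J^{-1}W\|_F^2\Big)^{p/2}\le\frac{Ck}{L(a)^{p/6}}.
\end{aligned}
$$
The triangle inequality and (2) now give $\mathcal R(B)\le1+Ck^{1/p}/L(a)^{1/6}$. ∎

We prove Lemmas 1 and 3 here, and Lemma 2 in Appendix A.

**Proof of Lemma 1.** Approximate $A_u$ by $\sum_{x\in S}B(x,u)(w_u/w_x)A_x$. The low-rank parts cancel, and entry $d$ of the residual is $w_u(f_d-Bf_d)(u)$. Sum the $p$-th powers. ∎

**Proof of Lemma 3.** We may assume that $W$ has orthonormal rows. Put $n=\lceil a\rceil$ and $\theta=n/2$, so that $\|G\|^2\le1/\theta$.

*Step 1: pivoting.* We maintain a $t\times M$ matrix $W^{(t)}$ with orthonormal rows, and a matrix $G^{(t)}$ whose rows are orthogonal to those of $W^{(t)}$. Start from $W^{(k)}=W$ and $G^{(k)}=G-GW^TW$.

To pivot on a column $i$ with $W_i^{(t)}\ne0$, put
$$e=W^{(t)}_i/|W^{(t)}_i|,\qquad y=G^{(t)}_i/|W^{(t)}_i|,\qquad G^{(t-1)}=G^{(t)}-ye^TW^{(t)}.$$
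Let $W^{(t-1)}$ be the projection of $W^{(t)}$ onto $e^\perp$, written in orthonormal coordinates. Orthogonality is preserved, and both new matrices vanish on all pivot columns so far.

The matrices $X_t=G^{(t)}(G^{(t)})^T$ satisfy $X_{t-1}=X_t+yy^T$. If $i$ is drawn with probability $|W_i^{(t)}|^2/t$, then $\mathbb E\,yy^T\preceq X_t/t$.

*Step 2: the barrier.* Define
$$\Psi(X,b)=\operatorname{tr}X(I-bX)^{-1},\qquad\psi_t=\frac{2(k-\theta+1)}{t-\theta+1},\qquad b_t=\frac\theta{\psi_t}.$$
We choose the pivots so that $b_t\|X_t\|<1$ and $\Psi(X_t,b_t)\le\psi_t$ for $t=k,\dots,n$. This holds at $t=k$, because $b_k\|X_k\|\le1/2$ and $\operatorname{tr}X_k\le1$.

Suppose it holds at some $t>n$. Write $X=X_t$ and $b=b_{t-1}$. If $X=0$, any pivot works. Otherwise set
$$R=(I-bX)^{-1},\qquad P=\operatorname{tr}XR,\qquad Q=\operatorname{tr}X^2R^2,\qquad\Gamma=\frac{P+bQ}{t-\theta}.$$
The function $\Psi(X,\cdot)$ is convex with derivative $Q$ at $b$, and $b_t-b=b/(t-\theta)$. Hence $P+bQ/(t-\theta)\le\psi_t$, and in particular $bP<\theta$. Since $\operatorname{tr}XR^2=P+bQ$,
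$$\mathbb E\Big[\frac{y^TR^2y}\Gamma+b\,y^TRy\Big]<\frac{t-\theta}t+\frac\theta t=1.$$
Choose a pivot for which the bracket is below $1$. Then $b\|X+yy^T\|<1$, and the Sherman–Morrison formula gives
$$\Psi(X+yy^T,b)=P+\frac{y^TR^2y}{1-b\,y^TRy}\le P+\Gamma\le\Big(1+\frac1{t-\theta}\Big)\psi_t=\psi_{t-1}.$$

*Step 3: the last $n$ columns.* Write $W'=W^{(n)}$ and $G'=G^{(n)}$. By Step 2,
$$\|G'\|_F^2\le\psi_n\le Ck/n,\qquad\|G'\|^2\le\beta:=\psi_n/\theta\le Ck/n^2.$$
Stack $W'$ above $\beta^{-1/2}G'$. The two blocks have orthogonal row spaces, so the result has spectral norm at most $1$. Its squared Frobenius norm is at most $2n$. Fact 4 gives a diagonal $D$ with $O(n)$ nonzero entries such that $\widetilde W=W'D$ satisfies
$$\widetilde W\widetilde W^T\succeq I/2,\qquad\|G'D\|^2\le3\beta/2.$$
Apply (3) to the nonzero columns of $\widetilde W$. This gives a basis $T$ with $\|\widetilde W_T^{-1}\|_F^2\le2\|\widetilde W_T^{-1}\widetilde W\|_F^2\le Cn^2/L(n)^{1/3}$. Therefore
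$$\|G'_T(W'_T)^{-1}W'\|_F^2=\|(G'D)_T\widetilde W_T^{-1}\|_F^2\le Ck/L(n)^{1/3}.$$

The pivots together with $T$ form a basis $J$ of $W$. The matrix $E=G'-G'_T(W'_T)^{-1}W'$ vanishes on $J$, and the rows of $G-E$ lie in the row space of $W$. Thus $G_JW_J^{-1}W=G-E$. Its Frobenius norm is at most $1+\sqrt{Ck/n}+\sqrt{Ck/L(n)^{1/3}}$, which proves the lemma. ∎

## 3 Lower Bounds

**Proof of Theorem 2.** Let $r=k+t$ and $m=4k$. For $V\in\mathbb R^{k\times m}$ and a large number $\Lambda$, take
$$A=\begin{pmatrix}\Lambda V\\ I_m\end{pmatrix},\qquad\text{so that}\quad 0<\mathsf{OPT}^p\le4k.$$
It suffices to consider sets with $|S|=r$. A column $i\notin S$ contributes
$$1+\min_y\big(\Lambda^p\|V_Sy-V_i\|_p^p+\|y\|_p^p\big)\tag{5}$$
to $\mathsf{Err}(A_S)^p$. The ratio is therefore always at least $1/2$, and we may assume $k\ge6$.

Put $\ell=\lceil\sqrt k\rceil\le k/2$ and $d=t+\ell$. Call $i\notin S$ *cheap* if $V_Sy=V_i$ has a solution with $\|y\|_1<c_0k/\sqrt d$, where $c_0$ is fixed below. We show that for some $V$, every $S$ has fewer than $\ell$ cheap columns.

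Let $V$ be standard Gaussian, and fix disjoint sets $S,T$ of sizes $r,\ell$. The kernel of $V_{S\cup T}$ is a uniformly random $d$-dimensional subspace. We may therefore realize it as the range of a standard Gaussian $(r+\ell)\times d$ matrix with row blocks $\Gamma^S,\Gamma^T$. Since $\ell d\ge k$, Gaussian concentration gives a constant $C_1$ such that each of the bounds
$$\|\Gamma^S\|\le C_1\sqrt r,\qquad\|\Gamma^T\|_F\le C_1\sqrt{\ell d}$$
fails with probability at most $e^{-10k}$.

Suppose the first bound holds and $\|\Gamma^Sz\|_1\le\rho r$ for some unit vector $z$. Then some point $z'$ of a fixed $\rho$-net of the sphere, of size at most $(3/\rho)^d$, has $\|\Gamma^Sz'\|_1\le(1+C_1)\rho r$. The $\ell_1$ ball of that radius in $\mathbb R^r$ has volume at most $(C_2\rho)^r$. Because $r-d\ge k/2$, this event has probability at most
$$(3/\rho)^d(C_2\rho)^r\le(3C_2)^{2k}\rho^{k/2}\le e^{-10k}$$
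for a small constant $\rho$.

Outside these three events, $\|\Gamma^Sz\|_1\ge\rho r|z|$ for all $z$, and some row $i\in T$ has norm at most $C_1\sqrt d$. Any kernel vector whose $i$-th coordinate is $1$ then has $\ell_1$ norm at least $\rho k/(C_1\sqrt d)$ on $S$. With $c_0=\rho/C_1$, this column $i$ is not cheap. There are at most $3^{4k}$ pairs $(S,T)$, and $3^{4k}\cdot3e^{-10k}<1$. So the required $V$ exists.

For this $V$, each $S$ leaves at least $k$ unselected columns that are not cheap. For those columns, every exact solution satisfies
$$\|y\|_p\ge r^{1/p-1}\|y\|_1\ge ck^{1/p}/\sqrt d.$$
As $\Lambda\to\infty$, any sequence of minimizers in (5) with bounded cost has a subsequence converging to an exact solution. Since there are finitely many sets $S$,
$$\liminf_{\Lambda\to\infty}\ \min_S\mathsf{Err}(A_S)^p\ge k\big(ck^{1/p}/\sqrt d\big)^p.$$
Dividing by $\mathsf{OPT}^p\le4k$ proves the theorem. ∎

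## 4 Analysis of Explicit and Bi-Criteria Bounds

The idea of interpolating between $p=1$ and $p=2$ comes from [1]. We apply it to a fixed distribution on subsets. Because of (2), we need only an averaged bound at $p=1$.

**Lemma 5.** *Let $B$ be a random representation taking finitely many values, and let $T(x,u)=\mathbf 1[x=u]-B(x,u)$, with $B$ extended by zero. Suppose that*
$$\mathbb E\int\sum_x|T(x,u)|\,d\mu(u)\le\beta_1,\qquad\mathbb E\|Tf\|_{L_2(\mu)}^2\le\beta_2^2\|f\|_{L_2(\mu)}^2\ \text{ for all }f.$$
*Then some value of $B$ has $\mathcal R(B)\le\beta_1^{2/p-1}\beta_2^{2-2/p}$.*

**Proof of Theorem 3(a).** Draw $(x_1,\dots,x_k)$ with density proportional to $\det(v_{x_1},\dots,v_{x_k})^2$ with respect to $\mu^k$. In coordinates where $\int vv^Td\mu=I$, Schur's determinant identity and the Cauchy–Binet formula give
$$\mathbb E\|f-Bf\|_{L_2(\mu)}^2\le\frac1{k!}\int\det\begin{pmatrix}f(x_0)&\cdots&f(x_k)\\v_{x_0}&\cdots&v_{x_k}\end{pmatrix}^2d\mu^{k+1}\le(k+1)\|f\|_{L_2(\mu)}^2.$$
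So we may take $\beta_2=\sqrt{k+1}$.

Now condition on $x_3,\dots,x_k$. Let $\bar v_u\in\mathbb R^2$ be the image of $v_u$ modulo their span, in coordinates with $\int\bar v\bar v^Td\mu=I$. Write $[a,b]=\det(\bar v_a,\bar v_b)$. The pair $(x_1,x_2)$ has density $[x_1,x_2]^2/2$, and $B(x_1,u)=[u,x_2]/[x_1,x_2]$. Hence
$$\mathbb E\int|B(x_1,u)|\,d\mu(u)=\frac12\int\Big(\int|[a,b]|\,d\mu(a)\Big)^2d\mu(b)\le\frac{\lambda^2}2,$$
where $\lambda$ is the operator norm of the kernel $|[a,b]|$ on $L_2(\mu)$.

This kernel is symmetric and nonnegative, so $\lambda$ is its top eigenvalue. The function $|\sin|$ has mean $2/\pi$, and all its other Fourier coefficients are nonpositive. Therefore
$$\iint g(a)g(b)|[a,b]|\,d\mu\,d\mu\le\frac2\pi\Big(\int g\,|\bar v|\,d\mu\Big)^2\le\frac4\pi\|g\|_{L_2(\mu)}^2.$$
Thus $\lambda\le4/\pi$. By symmetry among the $x_i$, we may take $\beta_1=1+8k/\pi^2$ in Lemma 5. ∎

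**Proof of Theorem 3(b).** Let $r=k+t$ and $\beta=(r+1)/(t+1)$. For a representation $B$ on at most $r$ columns, let $Q_B$ be the quadratic form $\|f-Bf\|_{L_2(\mu)}^2$.

Let $\Sigma=\sum_dg_d\otimes g_d$ be positive definite on $L_2(\mu)$. Apply (1) to the matrix with columns $\sqrt{\mu(u)}\,(\Lambda v_u,(g_d(u))_d)$, whose optimal squared error is at most $\operatorname{tr}\Sigma$. The $g_d$ span all functions, so the coefficients stay bounded as $\Lambda\to\infty$. A subsequential limit is a representation with $\operatorname{tr}\Sigma Q_B\le\beta\operatorname{tr}\Sigma$.

It follows that, for every $\beta_2^2>\beta$, some convex combination of the $Q_B$ is $\preceq\beta_2^2I$. Otherwise, separation would give a nonzero $\Sigma\succeq0$ with $\operatorname{tr}\Sigma Q_B\ge\beta_2^2\operatorname{tr}\Sigma$ for all $B$. Adding a small multiple of $I$ to $\Sigma$ would contradict the previous paragraph.

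Use this convex combination as the law of $B$. Summing the $L_2$ bound over indicators of points gives $\mathbb E\int\sum_xT(x,u)^2d\mu(u)\le\beta_2^2$. Each $T(\cdot,u)$ has at most $r+1$ nonzero entries, so we may take $\beta_1=\sqrt{r+1}\,\beta_2$. Lemma 5 gives the ratio $(r+1)^{1/p-1/2}\beta_2$. Let $\beta_2^2\downarrow\beta$. ∎

**Proof of Lemma 5.** For $0\le\operatorname{Re}z\le1$, let $f_{d,z}=\operatorname{sgn}(f_d)|f_d|^{p(1-z/2)}$. View $F(z)=(Tf_{d,z})(u)$ as a function of $(B,d,u)$, with counting measure in $d$. By (2), its $L_1$ norm is at most $\beta_1$ when $\operatorname{Re}z=0$, and its $L_2$ norm is at most $\beta_2$ when $\operatorname{Re}z=1$. The three-lines inequality underlying the Riesz–Thorin theorem [16, Theorem 5.1.1] gives $\|F(\theta)\|_{L_p}\le\beta_1^{1-\theta}\beta_2^\theta$ for $\theta=2-2/p$. Since $f_{d,\theta}=f_d$, the left side is $(\mathbb E\,\mathcal R(B)^p)^{1/p}$. ∎

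## References

[1] C. Dan, H. Wang, H. Zhang, Y. Zhou, P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS 2019.

[2] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML 2017.

[3] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

[4] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA 2012.

[5] Z. Song, D. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC 2017.

[6] A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA 2021.

[7] D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. STOC 2023.

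[8] I. Kozyrev, A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.

[9] N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. Math. Oper. Res., 2018.

[10] Y. Ameur, J. L. Romero. The planar low temperature Coulomb gas: separation and equidistribution. arXiv:2010.10179.

[11] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[13] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

[14] A. Osinsky. Close to optimal column approximations with a single SVD. arXiv:2308.09068.

[15] M. B. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.

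[16] J. Bergh, J. Löfström. *Interpolation Spaces*. Springer, 1976.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

## Appendix A. Proof of Lemma 2

Throughout, $q\ge4$, and norms of functions refer to the probability measure under discussion. We use two standard results from [17].

- **Sudakov minoration.** Let $\gamma$ be a standard Gaussian vector in a Euclidean space. A bounded set $Q$ in that space can be covered by $\exp\big(C\delta^{-2}(\mathbb E\sup_{f\in Q}\langle\gamma,f\rangle)^2\big)$ balls of radius $\delta$.
- **Symmetrization and contraction.** For i.i.d. points $x_i$, independent random signs $\sigma_i$, and a bounded class of functions $e$,
$$\mathbb E\sup_e\sum_i\big(|e(x_i)|-\|e\|_1\big)\le2\,\mathbb E\sup_e\sum_i\sigma_ie(x_i).$$

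### A.1 Flat Determinants Imply Small Entropy

**Lemma 6.** *Let $\nu$ be a probability measure on a finite set. Let $\mathcal E\subseteq L_2(\nu)$ have orthonormal basis $e_1,\dots,e_g$, and put $\Phi(x_1,\dots,x_g)=\det(e_j(x_i))$. Suppose that*
$$\|\Phi\|_{L_4(\nu^g)}\le e^{\kappa g}\|\Phi\|_{L_2(\nu^g)},\qquad 1/g\le\kappa\le1/16.$$
*Then $\mathcal E$ has a subspace $\mathcal E'$ of codimension at most $\sqrt\kappa\,g$ with the following property. For every $\delta>0$, its $L_q$ unit ball is covered by*
$$\exp\big(Cg\,\delta^{-2}(q^{-1}+C^q\sqrt\kappa)\big)$$
*$L_2$ balls of radius $\delta$ with centers in $\mathcal E'$.*

**Proof.** *Step 1: a subspace with small correlations.* Draw $x_1,\dots,x_g$ with density $\Phi^2/g!$. Let $\mathcal E_t$ be the $t$-dimensional space of functions in $\mathcal E$ vanishing at $x_{t+1},\dots,x_g$. Let $K_t$ be the kernel of the orthogonal projection onto $\mathcal E_t$. Ignoring points where $K_t(u,u)=0$, define
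$$M_t(u)=\frac{K_t(u,u)}t,\qquad c_t(u,w)=\frac{K_t(u,w)}{\sqrt{K_t(u,u)K_t(w,w)}},$$
$$h_t=t\iint c_t(u,w)^4M_t(u)M_t(w)\,d\nu\,d\nu.$$
Gram–Schmidt gives $\Phi^2/g!=\prod_tM_t(x_t)$. So, given the later points, $x_t$ has density $M_t$, as in [18]. Under this conditioning,
$$M_{t-1}(u)=\frac t{t-1}M_t(u)\big(1-c_t(u,x_t)^2\big),\qquad\mathbb E\,c_t(u,x_t)^2=\frac1t.\tag{6}$$
Thus $M_t(u)$ is a martingale as $t$ decreases. The entropies $H_t=\mathbb E\int M_t\log M_t\,d\nu$ therefore satisfy $H_{t-1}\ge H_t\ge0$. By Jensen's inequality,
$$\sum_tH_t=\mathbb E\log(\Phi^2/g!)\le\log\big(\|\Phi\|_4^4/\|\Phi\|_2^4\big)\le4\kappa g.$$
Hence $H_{t_0}\le8\kappa$ for $t_0=\lceil g/2\rceil$.

Combine (6) with $(1-a)\log(1-a)\ge-a+a^2/2$ and $\log\frac t{t-1}\ge\frac1t$. This gives
$$H_{t-1}-H_t\ge\frac{\mathbb Eh_t}{2t}-\frac1{t(t-1)}.$$
Summing, $\sum_{t>t_0}\mathbb Eh_t\le2g(8\kappa+1/t_0)\le20\kappa g$. So for some $t\ge(1-\sqrt\kappa)g$ and some outcome, $h_t\le20\sqrt\kappa$. Fix them, put $\mathcal E'=\mathcal E_t$, and drop the subscript $t$ from $K,c,h$.

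*Step 2: its Gaussian width.* Let $\gamma$ be a standard Gaussian vector in $\mathcal E'$, and write $\gamma(u)=\sqrt{K(u,u)}\,Z_u$. The $Z_u$ are standard normal variables with correlations $c(u,w)$. For a standard normal $Z$, set
$$\varphi(z)=\operatorname{sgn}(z)|z|^{q-1}/\mathbb E|Z|^q,\qquad\chi(z)=\varphi(z)-z.$$
With $q'=q/(q-1)$, the usual Gaussian moment estimates give
$$\|\varphi(Z)\|_{q'}=1/\|Z\|_q\le C/\sqrt q,\qquad\|\chi(Z)\|_2\le C^q.$$
The function $\chi$ is odd and $\mathbb E\,Z\chi(Z)=0$. Its Hermite expansion therefore starts at degree three, and
$$|\mathbb E\,\chi(Z_u)\chi(Z_w)|\le C^q|c(u,w)|^3.$$

Write $\gamma=\gamma_1-\gamma_2$, where $\gamma_1(u)=\sqrt{K(u,u)}\,\varphi(Z_u)$ and $\gamma_2(u)=\sqrt{K(u,u)}\,\chi(Z_u)$. Let $P$ be the orthogonal projection onto $\mathcal E'$. For $f\in\mathcal E'$ with $\|f\|_q\le1$,
$$\langle\gamma,f\rangle\le\|\gamma_1\|_{q'}+\|P\gamma_2\|_2.$$
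Since $q'\le2$ and $\int K(u,u)\,d\nu=t$, we have $\mathbb E\|\gamma_1\|_{q'}\le C\sqrt{t/q}$. Also,
$$\mathbb E\|P\gamma_2\|_2^2=\iint K(u,w)\,\mathbb E[\gamma_2(u)\gamma_2(w)]\le C^q\iint K(u,u)K(w,w)\,c(u,w)^4=C^q\,th.$$
Sudakov minoration completes the proof. ∎

### A.2 Nearly Independent Bases

We abbreviate $\det(v_{x_1},\dots,v_{x_d})$ to $\det(x_1,\dots,x_d)$, and write $\mathrm{TV}$ for total variation distance.

**Lemma 7.** *There is a constant $C_0\ge 10$ such that the following holds with $\varepsilon=C_0^{-q}$. Let $1\le s\le\varepsilon N$, and let $\nu,\lambda$ be probability measures on a finite family of vectors in $\mathbb R^{N+s}$. Let $(x_1,\dots,x_N,y_1,\dots,y_s)$ have density proportional to $|\det|^q$ with respect to $\nu^N\otimes\lambda^s$. Suppose that*
$$\sum_{i=1}^N\mathbb E\,\mathrm{TV}\big(\operatorname{law}(x_i\mid x_1,\dots,x_{i-1}),\ \nu\big)\le\varepsilon N.\tag{7}$$
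*Then*
$$\mathbb E\sup\big\{\|f\|_{L_1(\nu)}:\ f\text{ linear},\ \|f\|_{L_q(\nu)}\le1,\ f(x_1)=\dots=f(x_N)=0\big\}\le Cq^{-1/3}.$$

**Proof.** *Step 1: coupling.* Couple each $x_i$ optimally, given the past, with a fresh sample $x_i'\sim\nu$. The $x_i'$ are i.i.d. By (7), the set $Z=\{i:x_i\ne x_i'\}$ has $\mathbb E|Z|\le\varepsilon N$.

Put $g=N-\lfloor2\varepsilon N\rfloor$ and $D=\binom{N+s}g$. With probability at least $1/2$, the two sequences agree in at least $g$ places. Hence some fixed set of $g$ coordinates agrees with probability at least $1/(2D)$.

The joint density of these $g$ points $x_i$ with respect to $\nu^g$ has the form
$$F(x)^q=\int|\det(x,y)|^q\,d\sigma(y),$$
where $y$ now lists all the other coordinates and $\sigma$ is a finite measure. Consequently,
$$\|F\|_1\ge\int\min(1,F^q)\,d\nu^g\ge\frac1{2D},\qquad\int\|\det(\cdot,y)\|_q^q\,d\sigma(y)=1.\tag{8}$$

*Step 2: a flat determinant.* By Laplace expansion, the functions $\det(\cdot,y)$ span a space of dimension at most $D$. Normalize the nonzero ones in $L_q(\nu^g)$, and choose among them a basis $(\Phi_j)$ of maximum volume. Cramer's rule gives
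$$|\det(x,y)|\le\|\det(\cdot,y)\|_q\sum_j|\Phi_j(x)|.$$
By (8), $F\le\sum_j|\Phi_j|$, and so some $j$ has $\|\Phi_j\|_1\ge1/(2D^2)$. Since $\|\Phi_j\|_q=1$, this gives $\|\Phi_j\|_4\le2D^2\|\Phi_j\|_2$.

Let $\mathcal H\subseteq L_2(\nu)$ be the space of linear functions. Up to a scalar, $\Phi_j$ is the determinant of a $g$-dimensional subspace $\mathcal E\subseteq\mathcal H$, given by the functionals that vanish on the corresponding tuple $y$. Since $N+s-g\le3\varepsilon N$ and $N\ge1/\varepsilon$, we have $\log(2D^2)\le C\sqrt\varepsilon\,g$. For $C_0$ large, Lemma 6 applies with $\kappa=C\sqrt\varepsilon$. It gives a subspace $\mathcal E'$ of codimension $b\le C\varepsilon^{1/4}N$ in $\mathcal H$.

*Step 3: a net.* Let $\delta=q^{-1/3}$, and let $Q$ be the $L_q$ unit ball of $\mathcal H$. The image of $Q$ in $\mathcal H/\mathcal E'$ has a $\delta$-net of size at most $(3/\delta)^b$ in the quotient $L_q$ norm. Lift this net to $Q$. Every $f\in Q$ is then the sum of a lifted point, an element of $\mathcal E'$ of $L_q$ norm at most $3$, and a function of $L_q$ norm at most $\delta$.

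Cover the middle term using Lemma 6. We obtain a set $\mathcal N\subseteq\mathcal H$ that approximates every $f\in Q$ within $2\delta$ in $L_2$, and for $C_0$ large,
$$\log|\mathcal N|\le C\varepsilon^{1/4}N\log(3/\delta)+CN\delta^{-2}\big(q^{-1}+C^q\varepsilon^{1/4}\big)\le CN\delta.$$

*Step 4: vanishing on the sample.* Write $\bar f=\min(|f|,1)$ and
$$U(f)=\int\bar f\,d\nu-\frac2N\sum_i\bar f(x_i').$$
The inequality $e^{-a}\le1-a/2$ on $[0,1]$ gives $\mathbb E\,e^{NU(f)/2}\le1$ for each fixed $f$. Hence
$$\mathbb E\max_{f\in\mathcal N}U(f)\le\frac2N\log|\mathcal N|\le C\delta.$$
For any $f$ and $e$, we have $U(f+e)\le U(f)+\|e\|_1+\frac2N\sum_i|e(x_i')|$. Symmetrization and contraction give
$$\mathbb E\sup_{e\in\mathcal H,\ \|e\|_2\le1}\frac1N\sum_i|e(x_i')|\le1+2\sqrt{\dim\mathcal H/N}\le4.$$
It follows that $\mathbb E\sup_{f\in Q}U(f)\le C\delta$.

If $f\in Q$ vanishes at all the $x_i$, then $\int\bar f\,d\nu\le U(f)+2|Z|/N$. Splitting at $|f|=2$ gives $\|f\|_1\le2\int\bar f\,d\nu+2^{1-q}$. Take the supremum and then the expectation. ∎

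### A.3 Finding a Nearly Independent Scale

**Proof of Lemma 2.** For bounded $k$, a basis of maximum volume suffices. For large $k$, let $q=c\log\log k\ge4$ with $c$ small. Draw $(x_1,\dots,x_k)$ with density proportional to $|\det|^q$ with respect to $\mu^k$. This law is exchangeable.

Let $\xi$ be the linear function, unique up to sign, that vanishes at $x_2,\dots,x_k$ and has $\|\xi\|_{L_q(\mu)}=1$. Given these points, $x_1$ has density $|\xi|^q$, and $B(x_1,u)=\xi(u)/\xi(x_1)$. Thus, for $j=1,2$,
$$\mathbb E\int|B(x_1,u)|^j\,d\mu(u)=\mathbb E\Big[\|\xi\|_j^j\int|\xi|^{q-j}d\mu\Big]\le\mathbb E\|\xi\|_j^j.$$
Moreover $\|\xi\|_2^2\le2\|\xi\|_1+2^{2-q}$. By exchangeability, it is enough to prove
$$\mathbb E\|\xi\|_{L_1(\mu)}\le Cq^{-1/3}.\tag{9}$$

With $\varepsilon$ as in Lemma 7, set
$$\rho=\varepsilon/q,\qquad p_0=\rho\,q^{-q-2},\qquad R=1+\Big\lceil\frac2{\varepsilon p_0}\Big\rceil,\qquad\ell=\lfloor\log_Rk\rfloor.$$
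Since $\log R=O(q\log q)$, choosing $c$ small ensures that $\ell-1\ge4q/\rho^2$.

*Step 1: choosing the scale.* Let $\mathcal F_t=\sigma(x_{t+1},\dots,x_k)$ and $Y_t(u)=\mathbb E[\,|\xi(u)|^q\mid\mathcal F_t]$. Given $\mathcal F_t$, each of $x_1,\dots,x_t$ has density $Y_t$ with respect to $\mu$.

The numbers $\phi_t=\mathbb E\int Y_t^{1/q}d\mu$ lie in $[0,1]$. So for some $1\le j<\ell$, the indices $s=R^j-1$ and $n=R^{j+1}$ satisfy $\phi_n-\phi_{s+1}\le\rho^2/(4q)$.

Where $Y_n(u)>0$, define
$$\tau(u)=\mathbb E\big[\,|Y_{s+1}(u)/Y_n(u)-1|\ \big|\ \mathcal F_n\big].$$
At the other points $\xi$ vanishes almost surely, and we ignore them.

If $X\ge0$ has mean $1$ and $\mathbb E|X-1|=\tau$, then Cauchy–Schwarz applied to $|\sqrt X-1|\,(\sqrt X+1)$ gives $(\mathbb E\sqrt X)^2\le1-\tau^2/4$. Hence
$$\mathbb EX^{1/q}\le(1-\tau^2/4)^{1/q}\le1-\tau^2/(4q).$$
It follows that $\mathbb E\int Y_n^{1/q}\tau^2d\mu\le\rho^2$. Since $\phi_n\le1$, Cauchy–Schwarz gives
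$$\mathbb E\int Y_n^{1/q}\,\tau\,d\mu\le\rho.\tag{10}$$

In Steps 2–4 we condition on $\mathcal F_n$.

*Step 2: level sets.* Partition the points into the nonempty classes $\Omega=\{a\le Y_n<(1+\rho)a\}$, where $a=a_\Omega$ is an integer power of $1+\rho$. Define
$$\nu_\Omega=\mu(\cdot\mid\Omega),\qquad p_\Omega=\int_\Omega Y_n\,d\mu,\qquad\omega_\Omega=\mu(\Omega)\,a^{1/q},\qquad\tau_\Omega=\frac1{p_\Omega}\int_\Omega Y_n\tau\,d\mu.$$
These definitions give
$$\sum_\Omega\omega_\Omega\le1,\qquad\sum_\Omega\omega_\Omega\tau_\Omega\le2\int Y_n^{1/q}\tau\,d\mu.\tag{11}$$

Let $\eta_\Omega=\|\xi\|_{L_1(\nu_\Omega)}/\|\xi\|_{L_q(\nu_\Omega)}\in[0,1]$, with $0/0=0$. The variable $b=\|\xi\|_{L_q(\nu_\Omega)}/a^{1/q}$ has $\mathbb Eb^q\le2$, and $\eta_\Omega b\le2\eta_\Omega+2^{1-q}b^q$. Therefore
$$\mathbb E\|\xi\|_{L_1(\mu)}\le2\sum_\Omega\omega_\Omega\,\mathbb E\eta_\Omega+2^{2-q}.\tag{12}$$

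We claim that the classes with $p_\Omega<p_0$ have total weight $\sum\omega_\Omega\le C/q$. Note that $\omega_\Omega\le p_\Omega a^{1/q-1}$ and $\sum_\Omega p_\Omega=1$.

- The classes with $a\le q^{-q}$ have total weight at most $1/q$, since $a^{1/q}\le1/q$.
- The classes with $a\ge q^2$ have total weight at most $1/q$, since $a^{1/q-1}\le1/q$.
- At most $Cq^2/\rho$ classes remain, and each one with $p_\Omega<p_0$ has weight at most $p_0q^{q-1}$.

This proves the claim. Now fix a class with $p_\Omega\ge p_0$.

*Step 3: the class contains many basis elements.* Let
$$I=\{i:s<i\le n,\ x_i\in\Omega\},\qquad\bar n=(n-s)p_\Omega\ge2s/\varepsilon.$$
Given $\mathcal F_t$, the event $x_t\in\Omega$ has probability $\int_\Omega Y_t\,d\mu$. For $s<t\le n$, Jensen's inequality shows that this is within $p_\Omega\tau_\Omega$ of $p_\Omega$ in mean absolute value. The difference between $|I|$ and the sum of these probabilities is a sum of martingale differences, with variance at most $\bar n$. Hence $\mathbb E\big||I|-\bar n\big|\le\bar n\tau_\Omega+\sqrt{\bar n}$, and
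$$\Pr\big(|I|<\bar n/2\big)\le2\tau_\Omega+2\sqrt\varepsilon.\tag{13}$$

*Step 4: these elements are nearly independent.* Let $\mathcal G$ record $\mathcal F_n$, the set $I$, and the points $x_i$ with $s<i\le n$ and $i\notin I$. Given $\mathcal G$, pass to the quotient by all recorded vectors. It has dimension $|I|+s$. The remaining points have density proportional to $|\det|^q$ with respect to $\nu_\Omega^{I}\otimes\mu^s$. Since $s\ge1$, the function $\xi$ is linear on this quotient and vanishes at $x_i$ for all $i\in I$. This is the setting of Lemma 7, and it remains to check (7).

Let $\Theta$ be the left side of (7) for this conditional law. By convexity of total variation, $\Theta$ can only increase if each $x_i$, $i\in I$, is conditioned on all the other points indexed by $I$. That amounts to conditioning on $(x_j)_{j>s,\,j\ne i}$ and on the event $x_i\in\Omega$. By exchangeability, the density of $x_i$ given $(x_j)_{j>s,\,j\ne i}$ is distributed as $Y_{s+1}$.

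Write $\overline Y$ for the $\nu_\Omega$-average of $Y_{s+1}$. Weighting each index $i$ by the probability that it belongs to $I$, we obtain
$$\mathbb E\,\Theta\le\frac{n-s}2\,\mathbb E\int_\Omega|Y_{s+1}-\overline Y|\,d\mu\le(n-s)\,\mathbb E\int_\Omega|Y_{s+1}-a|\,d\mu\le\bar n(\tau_\Omega+\rho).$$
By Markov's inequality, $\Pr(\Theta>\varepsilon\bar n/2)\le2(\tau_\Omega+\rho)/\varepsilon$.

Outside this event and the one in (13), we have $s\le\varepsilon|I|$ and $\Theta\le\varepsilon|I|$. Both events are determined by $\mathcal G$, so Lemma 7 applies with $N=|I|$. Using $\eta_\Omega\le1$ on the exceptional events,
$$\mathbb E\eta_\Omega\le Cq^{-1/3}+4(\tau_\Omega+\rho)/\varepsilon+2\sqrt\varepsilon.$$

*Step 5: summing.* Insert this bound into (12), and use the claim in Step 2 for the classes with $p_\Omega<p_0$. Averaging over $\mathcal F_n$ with (10) and (11) gives
$$\mathbb E\|\xi\|_{L_1(\mu)}\le C\big(q^{-1/3}+q^{-1}+\rho/\varepsilon+\sqrt\varepsilon+2^{-q}\big)\le Cq^{-1/3}.$$
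This proves (9), and with it Lemma 2. ∎
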